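# Population Recovery: The Optimal Dependence on Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Population recovery asks for an unknown distribution on $k$ binary strings, given samples in which each bit survives with probability $\mu$ and is otherwise erased (the lossy model) or randomized (the noisy model). The best known bounds for the noisy model are $k^{O(\log\log k+\log(1/\mu))}$ and $k^{\tilde O(\mu^{-4})}$, which leaves the correct exponent open. We show that in both models the complexity is $k^{\Theta(\log(2/\mu))}$, up to factors polynomial in the string length and the inverse accuracy. The proof uses classical edge bounds for subsets of the cube, which we phrase through the recursive construction of sequential teachers by Mansouri, Chen, Vartanian, Zhu and Singla: the average length of their teaching sequences bounds the rate at which erasures can destroy a signal. If the strings are known and have VC dimension $d$, the complexity is polynomial in $k$ and $\mu^{-d}$. Finally, for every fixed set of strings, noisy recovery at $\mu$ and lossy recovery at $\mu^2$ have polynomially related sample complexities, governed by one eigenvalue of an explicit matrix.

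## 1 Introduction

Population recovery is the problem of learning a distribution on $\{0,1\}^n$ from samples whose coordinates have been corrupted independently. It was introduced by Dvir, Rao, Wigderson and Yehudayoff [DRWY12], and it is a basic instance of learning a mixture whose components are not well separated. The main quantity of interest is how the complexity grows with the support size $k$ and with the probability $\mu$ that a coordinate survives.

Without a bound on the support, the problem is well understood. Lossy samples allow each probability to be estimated in polynomial time for fixed $\mu$ [MS13], with a sample complexity whose exponent is of order $1/\mu$. Noisy samples require superpolynomial complexity [PSW17, DOS20].

For supports of size $k$, Wigderson and Yehudayoff [WY16] obtained $k^{O(\log k)}$ for fixed $\mu$. Lovett and Zhang [LZ15] lowered the exponent to $O(\log\log k+\log(1/\mu))$. De, Saks and Tang [DST16] made it independent of $k$, at the price of raising it to $\tilde O(\mu^{-4})$. The known obstruction, parity on a subcube, only forces an exponent of order $\log(1/\mu)$. To our knowledge this gap has remained open, even in the lossy model.

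We close the gap using classical edge bounds for subsets of the cube, which can be phrased in terms of machine teaching. The partial identifiers of [WY16] already resemble a batch teaching plan: each string receives a small set of coordinates that separates it from all strings on one side of a fixed order. Estimation errors multiply along this order. Mansouri et al. [MCVZS19] showed that a sequential teacher can dispense with a fixed order of hypotheses. They remove instances one at a time and recurse on the hypotheses that each removal merges, which form a class of lower VC dimension. An erasure is exactly such a removal, so their recursion also accounts for the signal that erasures destroy. Our results are as follows.

- We prove a sharp reverse contraction inequality for erasures. A signed measure on $k$ strings keeps at least a $\mu^{\log k}$ fraction of its $\ell_1$ norm. It keeps at least $\mu^{2d}$ if the strings have VC dimension $d$ (§4).
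- We show that noise at $\mu$ and erasures at $\mu^2$ are polynomially equivalent on every support (§5.1).
- We deduce upper and lower bounds for recovery that match up to constant factors in the exponent (§5.2 and Table 1).

| Setting | Earlier upper bounds | This paper |
|---|---|---|
| Noisy, unknown support | $k^{O(\log\log k+\log(1/\mu))}$ [LZ15], $k^{\tilde O(\mu^{-4})}$ [DST16] | $k^{\Theta(\log(2/\mu))}$ |
| Lossy, unknown support | the above, and $k^{O(1/\mu)}$ [MS13, PSW17, DOS20] | $k^{\Theta(\log(2/\mu))}$ |
| Known support of VC dimension $d$, worst case | as above | $(k\mu^{-d})^{\Theta(1)}$ |
| Each known support | as above | $(k/\lambda)^{\Theta(1)}$ |

*Table 1: Complexity at constant accuracy, omitting factors polynomial in $n$. The eigenvalue $\lambda$ is defined in §5.2.*

## 2 The Recovery Model

**The domain.** We view a string $h\in\{0,1\}^n$ as a hypothesis on the instances $[n]$, and also as the set of instances that it labels 1. For a class $H\subseteq\{0,1\}^n$, we write $H_{|A}$ for its set of patterns on $A\subseteq[n]$. Its VC dimension $\mathrm{VCD}(H)$ is the largest size of a set $A$ with $H_{|A}=\{0,1\}^A$.

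A *signal* on $H$ is a function $\nu:H\to\mathbb R$. Its marginal $\nu_{|A}$ assigns to each pattern the sum of $\nu$ over the hypotheses with that pattern. We write $\log$ for the binary logarithm.

**The channels.** Let $\mu\in(0,1]$. The *lossy channel* $\mathsf L_\mu$ keeps each coordinate independently with probability $\mu$ and replaces the others by "?". The *noisy channel* $\mathsf N_\mu$ replaces them by uniform random bits instead, so each bit is flipped with probability $(1-\mu)/2$.

A channel acts linearly on signals and never increases their $\ell_1$ norm. A lossy sample reveals the random set $R$ of kept coordinates, so

$$\|\mathsf L_\mu\nu\|_1=\mathbb E_R\|\nu_{|R}\|_1. \tag{2.1}$$

**Protocol and objective.** The learner knows the channel $W$, including $\mu$, and receives independent samples from $W\pi$. It must output a distribution within total variation distance $\varepsilon$ of $\pi$, with probability at least $1-\delta$. For a *known class*, it is given a class $H$ containing the support of $\pi$. For an *unknown class*, it is only given a bound $k$ on the support size. Running times count arithmetic operations.

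A lossy sample can be turned into a noisy one with the same $\mu$ by filling in random bits. A noisy sample can also be split in two, a device known as cloning in average-case reductions [BBH18].

**Lemma 1.** *There is a channel that turns a sample of $\mathsf N_\mu h$ into two independent samples of $\mathsf N_{\mu/2}h$, for every $h$.*

**Proof.** Write bits as signs and treat each coordinate separately. Given the observed sign $y$, output $(y',y'')$ with probability
$$\tfrac14\left(1+\tfrac y2(y'+y'')+\tfrac{\mu^2}4y'y''\right)\ge0 .$$
If the true sign is $x$, then $\mathbb Ey=\mu x$. The output therefore has law $\frac14(1+\frac\mu2xy')(1+\frac\mu2xy'')$. ∎

## 3 The Complexity of Recovery

### 3.1 Recovery for a Fixed Class

As in [LZ15, DST16], the difficulty of recovery is measured by how much a channel can shrink a signal.

**Definition 1 (Retention).** The retention of $H$ under $W$ is
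$$\beta(H,W)=\min\{\|W\nu\|_1:\ \nu\text{ is a signal on }H,\ \|\nu\|_1=1\}.$$

Let $N(H,W)$ be the least number of samples sufficient for recovery on the known class $H$ with $\varepsilon=1/10$ and $\delta=1/3$.

**Theorem 2.** *Let $|H|=k\ge2$, let $W$ be a lossy or noisy channel, and let $0<\beta_0\le\beta(H,W)$.*

1. *Given $H$ and $\beta_0$, recovery is possible with $O(k^2\beta_0^{-4}\varepsilon^{-2}\log(k/\delta))$ samples, in time polynomial in this number and $n$.*
2. *$N(H,W)\ge\max\{k/4,\ 1/(12\beta(H,W))\}$.*

### 3.2 Recovery for an Unknown Class

**Theorem 3.** *Suppose that $\beta(C,\mathsf N_{\mu/2})\ge\beta_0>0$ for every class $C$ with at most $4k$ hypotheses, on any number of instances. Then distributions with support size at most $k$ can be recovered from $\mathsf N_\mu$ or $\mathsf L_\mu$ with $\mathrm{poly}(n,k,1/\beta_0,1/\varepsilon,\log(1/\delta))$ samples and time.*

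Reductions of this kind go back to [DRWY12, BIMP13, WY16]. Appendix A gives complete proofs of both theorems, which need no lower bound on the nonzero probabilities of $\pi$. It remains to bound the retention.

## 4 The Lossy Model

### 4.1 Teaching Sequences

We use the recursive partition of [MCVZS19, §5.3], which iterates a reduction used by Floyd and Warmuth [FW95]. Our version always takes 0 as the reference label. It also omits their passage to compact-distinguishable sets, because we only need the lengths of the sequences.

Let $V\subseteq\{0,1\}^A$, and let $i$ be the first instance of $A$. Removing $i$ leaves the class $V^{\rm rest}=V_{|A\setminus\{i\}}$. Let $V^i\subseteq V^{\rm rest}$ consist of the patterns for which both extensions lie in $V$. Then $|V|=|V^{\rm rest}|+|V^i|$.

**Definition 2 (Teaching sequence).** For $h\in V$, let $h'$ be its pattern on $A\setminus\{i\}$. Set
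$$
\mathcal S_V(h)=\begin{cases} i\text{ followed by }\mathcal S_{V^i}(h'), & \text{if } h_i=1\text{ and }h'\in V^i,\\ \mathcal S_{V^{\rm rest}}(h'), & \text{otherwise.}\end{cases}
$$
The sequence is empty when $A=\emptyset$. Let $\ell(V)=\sum_{h\in V}|\mathcal S_V(h)|$, and define
$$\tau(H)=\max\{\ell(V)/|V|:\ A\subseteq[n],\ \emptyset\ne V\subseteq H_{|A}\}.$$

Call two hypotheses of $V$ an *edge* if they differ on exactly one instance, and let $e(V)$ be the number of edges. These are the pairs that a single erasure can merge. Table 2 gives an example.

| $h$ | $\mathcal S(h)$ | $h$ | $\mathcal S(h)$ |
|---|---|---|---|
| 11000 | () | 11010 | (4) |
| 01100 | (3) | 01101 | (2) |
| 00110 | (3, 4) | 10110 | (1) |
| 00011 | (4, 5) | 01011 | (2, 4) |
| 10001 | (5) | 10101 | (3, 5) |

*Table 2: Teaching sequences for the Warmuth class. Each row is an edge, so $e=5$, while $\ell=13$.*

**Lemma 4.** *For every nonempty class $V$,*
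$$e(V)\le\ell(V)\le|V|\cdot\min\left\{\mathrm{VCD}(V),\ \tfrac12\log|V|\right\}.$$
*In particular, $2\tau(H)\le\min\{2\,\mathrm{VCD}(H),\ \log|H|\}$.*

The resulting bounds on $e(V)$ are classical [HLW94, Har76]. We include the short proof through teaching sequences.

**Proof.** We use induction on the number of instances, with $e(\emptyset)=\ell(\emptyset)=0$. The hypotheses in the two cases of Definition 2 correspond bijectively to $V^i$ and to $V^{\rm rest}$. Hence
$$\ell(V)=|V^i|+\ell(V^i)+\ell(V^{\rm rest}). \tag{4.1}$$

There are $|V^i|$ edges in direction $i$. Every other edge projects to an edge of $V^{\rm rest}$. At most two edges have the same projection, and if two do, that projection is an edge of $V^i$. Thus $e(V)\le|V^i|+e(V^i)+e(V^{\rm rest})$, and (4.1) gives $e(V)\le\ell(V)$.

If $V^i$ shatters a set $B$, then $V$ shatters $B\cup\{i\}$. So each instance added to a teaching sequence lowers the VC dimension of the current class, and every sequence has length at most $\mathrm{VCD}(V)$.

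Finally, put $a=|V^{\rm rest}|\ge b=|V^i|$. Binary entropy is at least $2t$ at every $t\in[0,1/2]$. Applied at $t=b/(a+b)$, this gives
$$2\ell(V)\le 2b+b\log b+a\log a\le(a+b)\log(a+b).\qquad∎$$

### 4.2 Complexity Results

**Theorem 5 (Reverse contraction for erasures).** *For every signal $\nu$ on $H$ and all $0<p\le q\le1$,*
$$\|\mathsf L_p\nu\|_1\ge(p/q)^{2\tau(H)}\,\|\mathsf L_q\nu\|_1. \tag{4.2}$$
*In particular, if $|H|=k$ and $\mathrm{VCD}(H)=d$, then $\beta(H,\mathsf L_\mu)\ge\mu^{\min\{2d,\ \log k\}}$.*

**Proof.** Write $\tau=\tau(H)$ and $\varphi(A)=\|\nu_{|A}\|_1$. We bound the loss caused by one erasure, sum it over the instances, and then integrate.

*Step (i).* Fix $A$ and put $u=\nu_{|A}$. Removing $i\in A$ merges the endpoints of each edge of $H_{|A}$ in direction $i$, and it merges nothing else. Since $|a|+|b|-|a+b|\le2\min\{|a|,|b|\}$,
$$\sum_{i\in A}\big(\varphi(A)-\varphi(A\setminus\{i\})\big)\le2\sum_{\text{edges }\{g,h\}}\min\{|u(g)|,|u(h)|\}.$$

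*Step (ii).* Let $V_t=\{h\in H_{|A}:|u(h)|>t\}$. By Lemma 4, $e(V_t)\le\ell(V_t)\le\tau|V_t|$. Therefore
$$\sum_{\text{edges }\{g,h\}}\min\{|u(g)|,|u(h)|\}=\int_0^\infty e(V_t)\,dt\le\tau\int_0^\infty|V_t|\,dt=\tau\varphi(A).$$
A weighted edge bound of this form also appears in [Hau95].

*Step (iii).* Let $\Phi(p)=\|\mathsf L_p\nu\|_1$. By (2.1), $\Phi(p)=\mathbb E\varphi(R)$, where $R$ contains each instance independently with probability $p$. Differentiating in the inclusion probability of each instance gives
$$p\,\Phi'(p)=\mathbb E\sum_{i\in R}\big(\varphi(R)-\varphi(R\setminus\{i\})\big)\le2\tau\,\Phi(p).$$
Thus $p^{-2\tau}\Phi(p)$ is nonincreasing, which is (4.2). The last claim follows by taking $q=1$ and using Lemma 4. ∎

Neither exponent can be lowered. On $H=\{0,1\}^d$, the signal $\nu(h)=(-1)^{|h|}$ vanishes as soon as one coordinate is erased. Hence
$$\|\mathsf L_\mu\nu\|_1=\mu^d\|\nu\|_1=\mu^{\log k}\|\nu\|_1. \tag{4.3}$$
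For the exponent $2d$, take the same signal on a product of $d$ threshold classes, each with $s$ instances and $s+1$ hypotheses. This class has VC dimension $d$, and $\Phi'(1)/\Phi(1)=2ds/(s+1)$, which tends to $2d$.

## 5 The Noisy Model

### 5.1 Comparing Noisy and Lossy Retention

Filling in erasures shows that $\beta(H,\mathsf N_\mu)\le\beta(H,\mathsf L_\mu)$. The next theorem gives a comparison in both directions.

**Theorem 6.** *For every class $H$ of size $k$ and every $\mu\in(0,1]$,*
$$\left(\frac{\beta(H,\mathsf L_{\mu^2})}{4k^8}\right)^4\le\beta(H,\mathsf N_\mu)\le\beta(H,\mathsf L_{\mu^2})^{1/2}.$$

The upper bound is a form of the known comparison between symmetric and erasure channels [PW17], and Appendix B proves it. The lower bound is the new direction. Its proof borrows the filter for distant strings from [LZ15] and the damped Möbius expansion from [DST16]. Theorem 5 takes the place of the robust local inverse of [MS13], which [DST16] uses to undo the damping. It shows that reducing the survival probability by a constant factor costs only a polynomial in $k$, however small that probability is.

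**Proof of the lower bound.** Let $\nu$ be a signal on $H$ with $\|\nu\|_1=1$, and put $t=\|\mathsf N_\mu\nu\|_1$. Flipping a coordinate in all hypotheses changes neither retention. We may therefore assume that the all-zero string lies in $H$ and that $|\nu(0)|\ge1/k$. Set
$$p=\frac{\mu^2}{64},\qquad \theta=2p,\qquad b=\beta(H,\mathsf L_p),\qquad s=\frac{4k^2}{b},\qquad r=\frac{16\ln s}{\mu^2}.$$
Here $0<b\le1$ by Theorem 5, and $e^{\mu^2r/8}=s^2$. Call $g\in H$ *near* if $|g|\le r$, and *far* otherwise.

By Lemma 1, a sample yields two samples $Y'$ and $Y''$ of $\mathsf N_{\mu/2}$ that are independent given the true string. We use $Y'$ to suppress the far hypotheses and $Y''$ to detect the signal on the near ones.

*Step (i): the filter.* Accept $Y'$ if, for every far $g\in H$, it has fewer than $|g|/2$ ones on the instances of $g$. Let $w(g)$ be the probability of acceptance when the true string is $g$. Each bit of $Y'$ is flipped with probability $1/2-\mu/4$, so Hoeffding's inequality gives
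$$w(g)\le e^{-\mu^2r/8}=s^{-2}\ \text{ for far }g,\qquad w(0)\ge1-ks^{-2}\ge\tfrac12 .$$
Define $\nu'(g)=\nu(g)w(g)$ for near $g$ and $\nu'(g)=0$ for far $g$. Then $\|\nu'\|_1\ge1/(2k)$.

*Step (ii): a polynomial that detects $\nu'$.* For $U\subseteq[n]$, let $m(U)=\sum_{g\supseteq U}\nu'(g)$. This vanishes unless $U$ belongs to the family $\mathcal D$ of subsets of near hypotheses. For $B\subseteq R$, inclusion–exclusion gives
$$\nu'_{|R}(B)=\sum_{B\subseteq U\subseteq R}(-1)^{|U\setminus B|}m(U).$$
Hence $\|\nu'_{|R}\|_1\le\sum_{U\subseteq R}2^{|U|}|m(U)|$. Averaging over $R$ with inclusion probability $p$ yields
$$\frac b{2k}\le\|\mathsf L_p\nu'\|_1\le\sum_{U\in\mathcal D}\theta^{|U|}|m(U)|=\sum_{g\text{ near}}\nu(g)w(g)F(g), \tag{5.1}$$
where
$$F(x)=\sum_{U\in\mathcal D}\operatorname{sgn}(m(U))\,\theta^{|U|}x^U,\qquad x^U=\prod_{i\in U}x_i .$$

*Step (iii): estimating the polynomial.* Fix any true string $g$, and put $\xi_i=\frac12+\frac2\mu(Y''_i-\frac12)$. These variables are independent, with $\mathbb E\xi_i=g_i\in\{0,1\}$ and $\mathbb E\xi_i^2\le1+\mu^{-2}\le2\mu^{-2}$. Since $F$ is multilinear, $\mathbb EF(\xi)=F(g)$.

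Assign each $U\in\mathcal D$ to one near hypothesis $h\supseteq U$, and let $F_h$ be the corresponding part of $F$. All the expectations $\mathbb E[\xi^U\xi^{U'}]$ are nonnegative, so
$$\mathbb EF_h(\xi)^2\le\sum_{U,U'\subseteq h}\theta^{|U|+|U'|}\,\mathbb E[\xi^U\xi^{U'}]=\prod_{i\in h}\mathbb E(1+\theta\xi_i)^2\le\Big(1+2\theta+\frac{2\theta^2}{\mu^2}\Big)^r.$$
As $2\theta+2\theta^2/\mu^2\le\mu^2/8$, the right side is at most $s^2$. There are at most $k$ parts. The triangle inequality and Jensen's inequality give
$$|F(g)|\le\big(\mathbb EF(\xi)^2\big)^{1/2}\le ks\qquad\text{for every }g. \tag{5.2}$$

*Step (iv): combining the two samples.* Let $\psi(Y',Y'')=\mathbf 1[Y'\text{ is accepted}]\,F(\xi)$. Its mean given $g$ is $w(g)F(g)$. Let $\sigma$ be the image of $\nu$ under the channel $g\mapsto(Y',Y'')$. Then $\|\sigma\|_1\le t$, and $|\sigma|$ is pointwise at most the image of the distribution $|\nu|$. By Cauchy–Schwarz and (5.2),
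$$\Big|\sum_{g\in H}\nu(g)w(g)F(g)\Big|=\Big|\sum\sigma\psi\Big|\le\|\sigma\|_1^{1/2}\Big(\sum|\sigma|\psi^2\Big)^{1/2}\le ks\sqrt t .$$
The far hypotheses contribute at most $ks\cdot s^{-2}$ in absolute value to the first sum. So (5.1) gives
$$\frac{2k}{s}=\frac b{2k}\le ks\big(\sqrt t+s^{-2}\big),$$
that is, $t\ge s^{-4}=(b/(4k^2))^4$. Finally, (4.2) and Lemma 4 give
$$b\ge64^{-\log k}\beta(H,\mathsf L_{\mu^2})=k^{-6}\beta(H,\mathsf L_{\mu^2}).\qquad∎$$

### 5.2 Complexity Results

Let $K_p$ be the $H\times H$ matrix with entries $(1-p)^{\operatorname{dist}(g,h)}$, where $\operatorname{dist}$ is Hamming distance and $0^0=1$. Let $\lambda$ be the least eigenvalue of $K_\mu$ in the lossy model, and of $K_{\mu^2}$ in the noisy model.

**Theorem 7.** *There is an absolute constant $c$ for which the following hold. Let $k\ge2$, let $\mu\in(0,1]$, and let $W$ be $\mathsf L_\mu$ or $\mathsf N_\mu$.*

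1. *(Retention.) Every class $H$ of size $k$ and VC dimension $d$ satisfies*
$$\beta(H,W)\ge k^{-40}\mu^{8\min\{2d,\ \log k\}}.$$
2. *(Unknown class.) Distributions with support size at most $k$ can be recovered with*
$$k^{c\log(2/\mu)}\cdot\mathrm{poly}(n,1/\varepsilon,\log(1/\delta))$$
*samples and time. At $\varepsilon=1/10$ and $\delta=1/3$, at least $\frac17k^{\log(2/\mu)/4}$ samples are necessary, already for $n=\lceil\log k\rceil$.*
3. *(VC dimension.) Every class of size $k$ and VC dimension $d$ has $N(H,W)\le(k\mu^{-d})^c$. For all $d\ge1$ and $k\ge2^d$, some such class has $N(H,W)\ge\frac17(k\mu^{-d})^{1/2}$.*
4. *(Each class.) Every class of size $k$ satisfies*
$$\tfrac1{12}(k/\lambda)^{1/6}\le N(H,W)\le(k/\lambda)^c.$$

**Proof.** Part 1 follows from Theorems 5 and 6, since $4^4k^{32}\le k^{40}$. The upper bounds in parts 2 and 3 then follow from Theorems 3 and 2, respectively, using $\mu^{-\log k}=k^{\log(1/\mu)}$.

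For the lower bounds, suppose that $H$ has size $k$ and contains a $d$-dimensional subcube. By (4.3), $\beta(H,\mathsf N_\mu)\le\beta(H,\mathsf L_\mu)\le\mu^d$. Theorem 2 gives
$$N(H,W)\ge\max\{k/4,\ \mu^{-d}/12\}\ge\tfrac17(k\mu^{-d})^{1/2}.$$
For part 2, take such a class in dimension $\lceil\log k\rceil$ with $d=\lfloor\log k\rfloor\ge\frac12\log k$. For part 3, take all subsets of $[d]$ together with $k-2^d$ singletons on new instances. This class has VC dimension $d$.

For part 4, let $R$ have inclusion probability $p$. Two hypotheses agree on $R$ with probability $K_p(g,h)$, so
$$\nu^\top K_p\nu=\mathbb E\|\nu_{|R}\|_2^2.$$
If $\|\nu\|_1=1$, then $1/k\le\|\nu\|_2^2\le1$ and $\|\nu_{|R}\|_1^2/k\le\|\nu_{|R}\|_2^2\le\|\nu_{|R}\|_1$. Applying these inequalities to a signal of least retention, and to a least eigenvector, gives
$$\lambda_{\min}(K_p)/k\le\beta(H,\mathsf L_p)\le\big(k\lambda_{\min}(K_p)\big)^{1/2}.$$
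Together with Theorem 6 and $\beta\le1$, this shows that in both models
$$\big(\lambda/(4k^9)\big)^4\le\beta(H,W)\le(k\lambda)^{1/4}.$$
In particular $\lambda>0$. Also $\lambda\le1$, because the diagonal entries of $K_p$ are 1. Theorem 2 now gives the upper bound. It also gives
$$12\,N(H,W)\ge\max\{k,(k\lambda)^{-1/4}\}\ge k^{1/3}(k\lambda)^{-1/6}=(k/\lambda)^{1/6}.\qquad∎$$

## 6 Discussion and Conclusion

Theorem 7 determines the exponent of $k$ in population recovery up to a constant factor, for all noise levels at once. Its first part is a reverse Bonami–Beckner inequality for sparse functions in the sense of [LZ15], with the $\log\log k$ term removed. It also shows that the power of $1/\mu$ is linear in the VC dimension of the support, just as the length of a teaching sequence is in [MCVZS19].

The constants are sharp in Theorem 5, but we have not optimized them elsewhere. The best constant in the exponent of the sample complexity remains open. We also do not know whether the bound $\mu^{2d}$ in Theorem 5 improves to $c_d\,\mu^d$ once a prefactor depending on $d$ is allowed. The threshold example forces the exponent $2d$ only near $\mu=1$.

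The refined bounds in parts 3 and 4 concern a known class. For an unknown class, our algorithm keeps lists of candidates whose VC dimension may exceed that of the true support. It would be interesting to obtain a running time polynomial in $n$, $k$ and $\mu^{-d}$ in that setting too, and to remove the assumption that $\mu$ is known.

## A Supplementary Materials for §3

### A.1 Proof of Theorem 2

We invert a confusion matrix, as is common in estimation under label shift [LWS18]. Let $P_g$ be the output distribution of $W$ on input $g$, and let $Q=\sum_{g\in H}P_g$. Define $f(y)\in[0,1]^H$ by $f_g(y)=P_g(y)/Q(y)$, with $f(y)=0$ if $Q(y)=0$. This vector can be computed in time $O(n|H|)$. Set
$$G_{gh}=\mathbb E_{Y\sim P_h}f_g(Y)=\sum_{y:\,Q(y)>0}\frac{P_g(y)P_h(y)}{Q(y)}.$$
The matrix $G$ is symmetric. Fix $0<\gamma\le\beta(H,W)^2/|H|$. By Cauchy–Schwarz,
$$\nu^\top G\nu=\sum_{y:\,Q(y)>0}\frac{(W\nu)(y)^2}{Q(y)}\ge\frac{\|W\nu\|_1^2}{|H|}\ge\gamma\|\nu\|_1^2. \tag{A.1}$$
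Consequently $G\succeq\gamma I$ and $\|G\nu\|_\infty\ge\gamma\|\nu\|_1$.

**Lemma 8.** *Let $\zeta=\varepsilon\gamma/9$, and suppose that $\pi$ has mass at most $\zeta$ outside $H$. Then $\pi$ can be recovered from $O(\zeta^{-2}\log(2|H|/\delta))$ samples, in time polynomial in this number, $|H|$ and $n$.*

**Proof.** Estimate $v=\mathbb E_{Y\sim W\pi}f(Y)$ from the samples, and estimate $G$ by simulating the channel. By Hoeffding's inequality, with probability at least $1-\delta$ all entries of the estimates $\hat v$ and $\hat G$ are accurate to within $\zeta$. Use linear programming to minimize $\|\hat Gu-\hat v\|_\infty$ over $u\ge0$ with $\|u\|_1\le1$.

The restriction $\pi_H$ of $\pi$ to $H$ is feasible and has value at most $3\zeta$. So the minimizer satisfies $\|\hat G(u-\pi_H)\|_\infty\le6\zeta$, and hence $\|G(u-\pi_H)\|_\infty\le8\zeta$. It follows that
$$\|u-\pi\|_1\le8\zeta/\gamma+\zeta\le\varepsilon.$$
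Assigning the missing mass of $u$ arbitrarily at most doubles this error. The total variation distance is then at most $\varepsilon$. ∎

Part 1 of Theorem 2 is Lemma 8 with $\gamma=\beta_0^2/k$.

For part 2, form $j=\lfloor k/2\rfloor$ disjoint pairs of hypotheses. Choose one member of each pair at random, and let $\pi$ be uniform on the chosen members. Suppose that the learner sees fewer than $4j/5$ samples, even uncorrupted ones. Reversing the choice in every unseen pair gives an equally likely distribution at total variation distance more than $1/5$. So the learner succeeds with probability at most $1/2$. This proves $N(H,W)\ge4j/5\ge k/4$.

Now write $\beta=\beta(H,W)$. We may assume $\beta\le1/2$, since otherwise $1/(12\beta)<k/4$. Take a signal $\nu$ attaining the retention. The sum of its entries has absolute value at most $\beta$. Subtract this sum from one entry to obtain a signal $\tilde\nu$ with sum zero, $\|\tilde\nu\|_1\ge1/2$ and $\|W\tilde\nu\|_1\le2\beta$.

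The normalized positive and negative parts of $\tilde\nu$ are distributions with disjoint supports. Their images under $W$ are at total variation distance at most $4\beta$. A successful learner distinguishes them with probability at least $2/3$, which requires $4\beta N(H,W)\ge1/3$. ∎

### A.2 Proof of Theorem 3

It suffices to treat noisy samples. We extend a list of prefixes one coordinate at a time, following [DRWY12]. Strings of small mass may be missing from the list, and the errors they cause must not accumulate across rounds. We prevent this with a rank test in the spirit of subspace methods [Sch86].

Set $\gamma=\beta_0^2/(4k)$ and $\eta=\varepsilon\gamma/(45k)$.

**Lemma 9.** *Let $\pi$ have support size at most $k$, and let $C$ be a nonempty class of at most $4k$ hypotheses on the same instances. From $O(k^2\eta^{-2}\gamma^{-6}\log(2k/\delta))$ samples of $\mathsf N_\mu\pi$, one can compute in polynomial time a set $C'\subseteq C$ with the following property. With probability at least $1-\delta$, it has at most $2k$ elements and contains every $g\in C$ with $\pi(g)\ge5\eta$.*

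**Proof.** *Step (i).* Define $f$ and $G$ as in Appendix A.1, for the class $C$ and the channel $\mathsf N_{\mu/2}$. Split each sample into $Y'$ and $Y''$ using Lemma 1. For any string $x$, let $a(x)=\mathbb E[f(Y')\mid x]$. Put
$$A=\mathbb E\big[f(Y')f(Y'')^\top\big]=\sum_x\pi(x)a(x)a(x)^\top,\qquad B=G^{-1}AG^{-1}.$$
The matrix $B$ is positive semidefinite and has rank at most $k$. For $g\in C$ we have $a(g)=Ge_g$, where $e_g$ is the unit vector at $g$. Hence $B\succeq\pi(g)e_ge_g^\top$.

*Step (ii).* Let $\rho=\eta\gamma^3/10$. Estimate each entry of $A$ and $G$ to within $\rho/(4k)$ and symmetrize. By Hoeffding's inequality, the stated number of samples suffices. The estimates $\hat A$ and $\hat G$ then have error at most $\rho$ in operator norm.

We have $\|A\|\le1$. By (A.1), $\|G^{-1}\|\le1/\gamma$, $\|\hat G^{-1}\|\le2/\gamma$ and $\|\hat G^{-1}-G^{-1}\|\le2\rho/\gamma^2$. So $\hat B=\hat G^{-1}\hat A\hat G^{-1}$ satisfies
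$$\|\hat B-B\|\le\frac{4\rho}{\gamma^2}+\frac{4\rho}{\gamma^3}+\frac{2\rho}{\gamma^3}\le\eta .$$

*Step (iii).* Put $M=\eta(\hat B+2\eta I)^{-1}$ and $C'=\{g\in C:M_{gg}\le1/6\}$. By Step (ii),
$$B+\eta I\preceq\hat B+2\eta I\preceq B+3\eta I .$$
The left inequality gives $M_{gg}\le\eta/(\pi(g)+\eta)$. So every $g\in C$ with $\pi(g)\ge5\eta$ is kept.

Let $\Pi$ be the orthogonal projection onto the range of $B$. The right inequality gives $M\succeq(I-\Pi)/3$, so every kept $g$ has $\Pi_{gg}\ge1/2$. Since $\operatorname{tr}\Pi\le k$, at most $2k$ hypotheses are kept. ∎

To prove Theorem 3, start with the list containing only the empty prefix. In round $i=1,\dots,n$, extend every listed prefix by both labels. Apply Lemma 9 to these candidates and to the marginal $\pi_{|[i]}$, using fresh samples and failure probability $\delta/(n+1)$. Abort if a list is empty or has more than $2k$ elements.

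Suppose that all rounds succeed. Every prefix of a string of mass at least $5\eta$ itself has mass at least $5\eta$, so it is kept. Such a string exists because $5\eta\le1/k$, and so the procedure does not abort. The final list $H$ has at most $2k$ elements, and $\pi$ has mass at most $5k\eta=\varepsilon\gamma/9$ outside it. Apply Lemma 8 to $H$ and $\mathsf N_{\mu/2}$, with fresh samples and failure probability $\delta/(n+1)$. This recovers $\pi$, and every step takes time polynomial in $n$, $k$, $1/\beta_0$, $1/\varepsilon$ and $\log(1/\delta)$. ∎

## B Supplementary Materials for §5

**Proof of the upper bound in Theorem 6.** Let $\|\nu\|_1=1$. Draw $X$ from $|\nu|$ and put $S=\operatorname{sgn}\nu(X)$. For a channel $W$ with output $Y$, define $J(W)=\mathbb E\big[\mathbb E[S\mid Y]^2\big]$. Since $\|W\nu\|_1=\mathbb E\big|\mathbb E[S\mid Y]\big|$, we have
$$\|W\nu\|_1^2\le J(W)\le\|W\nu\|_1 .$$
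It therefore suffices to prove $J(\mathsf N_\mu)\le J(\mathsf L_{\mu^2})$. We replace the noisy channel by the lossy one on one coordinate $i$ at a time, and show that $J$ does not decrease.

Condition throughout on the outputs at all other coordinates. Since $X_i$ is binary, $\mathbb E[S\mid X_i]=a+bX_i$ for some $a$ and $b$. The output $Y_i$ depends on $S$ only through $X_i$, so
$$\mathbb E\big[\mathbb E[S\mid Y_i]^2\big]=(\mathbb ES)^2+b^2\operatorname{Var}\big(\mathbb E[X_i\mid Y_i]\big).$$
If $X_i$ is constant, the last variance is zero for both channels. Otherwise it equals $\mu^2\operatorname{Var}(X_i)$ for the lossy channel. For the noisy channel, $Y_i$ is binary, so it equals
$$\frac{\operatorname{Cov}(X_i,Y_i)^2}{\operatorname{Var}(Y_i)}=\frac{\mu^2\operatorname{Var}(X_i)^2}{\operatorname{Var}(Y_i)}\le\mu^2\operatorname{Var}(X_i).$$
The last inequality holds because $\mathbb EY_i$ is at least as close to $1/2$ as $\mathbb EX_i$ is. Averaging over the other outputs completes the proof. ∎
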